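\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\g{\mathbf{g}}\def\h{\mathbf{h}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bd{\mathbf{d}}
\def\G{\mathbf{G}}\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\I{\mathbf{I}}\def\M{\mathbf{M}}\def\PP{\mathbf{P}}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\la{\langle}\def\ra{\rangle}\def\noi{\noindent}
\newcommand{\nb}[1]{\textit{\textbf{(#1)}}}

\title{Coordinate Descent Methods for the $\ell_p$ Norm Eigenvalue Problem:\\ Global Optimality in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate descent for Difference-of-Convex (DC) programs is known to reach strong kinds of stationary points, but these guarantees do not say how good the objective value is. We prove global optimality on a standard benchmark for such methods, the $\ell_p$ norm eigenvalue problem with $1\le p\le2$, which contains the NP-hard $\ell_1$ norm PCA problem. The data is an $m\times n$ Gaussian matrix, with or without a weak rank-one spike, and $1\ll n\ll m$. We show that randomized coordinate descent on a sequence of nonconvex surrogates closes all but an $\varepsilon$ fraction of the gap between a random direction and the global minimum, using $\mathcal{O}_\varepsilon(mn\log n)$ operations. No assumption on the landscape is needed. We also find the optimal value, and the correlation of every near-optimal solution with the spike, in closed form. In particular, $\ell_1$ norm PCA starts to correlate with the spike at the same threshold as classical PCA, but with critical exponent $3/2$ instead of $1$.
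\end{abstract}

\section{Introduction}

We study the global solution of the DC program
\begin{equation}\label{eq:main}
F^\star\triangleq\min_{\x\in\R^n}F(\x),\qquad F(\x)\triangleq\tfrac12\|\x\|^2-\|\G\x\|_p,\qquad \G\in\R^{m\times n},
\end{equation}
under three assumptions. \nb{i} The exponent $p\in[1,2]$ is fixed. \nb{ii} The rows $\g_1,\dots,\g_m$ of $\G$ are independent with law $N(\mathbf0,\I+\lambda\sqrt{n/m}\,\bu\bu^T)$. The unit vector $\bu$ and the fixed number $\lambda\ge0$ are unknown, and only an upper bound $\bar\lambda\ge\max\{1,\lambda\}$ is given. \nb{iii} Both $n$ and $\alpha\triangleq m/n$ tend to infinity, at arbitrary rates.

The minimum of $F$ along a unit direction $\y$ is $-\frac12\|\G\y\|_p^2$, so (\ref{eq:main}) amounts to maximizing $\|\G\y\|_p$ on the sphere. Put $c_p\triangleq\E|Z|^p$ for a standard normal $Z$. A random direction gives a value close to $F_0\triangleq-\frac12(c_pm)^{2/p}$. We therefore judge a point by its \emph{relative error} $(F(\x)-F^\star)/(F_0-F^\star)$, which is $1-o(1)$ for a random direction and $0$ for a global minimizer.

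\textbf{DC programming.} Guarantees for local DC methods are usually stated in terms of stationarity. Convex relaxation gives critical points \cite{LP18}, and finer methods give directional stationary points \cite{PRA17,FY26,GH26}. These results do not bound the relative error.

\textbf{Coordinate descent methods.} Yuan \cite{Yuan23} proposed a Coordinate Descent (CD) method, CD-SNCA, that keeps the concave part of the objective in each one-dimensional subproblem, and studied its coordinate-wise stationary points. Problem (\ref{eq:main}) is the first application in that paper, and the case $p=1$, $\lambda=0$ is its first experiment. There CD-SNCA reaches lower values than convex relaxation. This leaves two questions: how low can one go, and can a coordinate method get there?

\textbf{Graduated optimization.} Solving a sequence of less and less smoothed problems is an old heuristic \cite{BZ87}. Its global guarantees typically assume that each smoothed problem is strongly convex near the solution of the previous one \cite{HLS16}. We use smoothing too, but much of our analysis concerns a range with no such convexity.

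\textbf{Theory for nonconvex optimization.} Perturbed gradient descent \cite{JGNKJ17} and randomized CD \cite{CLL21,CLL25} avoid strict saddles. This gives global optimality when all local minima are global. Subag \cite{Subag21} found a different route for certain Gaussian polynomials on the sphere: move outward from the origin along top eigenvectors of the Hessian. Our proof builds on this idea.

\textbf{Contributions.} \nb{i} We give a CD method based on a sequence of nonconvex surrogates (Section \ref{sec:alg}), in which one step costs $\mathcal O(m)$ (Section \ref{sec:step}). \nb{ii} Our main result is that it reaches relative error $\varepsilon$ in $\mathcal O_\varepsilon(mn\log n)$ operations, for every $p$ and $\lambda$ (Theorem \ref{thm:main}). \nb{iii} We compute the optimal value and the correlation of near-optimal solutions with $\bu$ (Theorem \ref{thm:value}). \nb{iv} We show that convex relaxation from a random start needs $\Omega((m/n)^{1/4})$ passes over the data to make any progress (Proposition \ref{prop:dca}). The limits of these results are discussed in Appendix \ref{sec:disc}.

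\textbf{Notations.} $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball, $e_i$ is a coordinate vector, and $t_+=\max\{t,0\}$. ``W.h.p.'' means with probability tending to one. The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly over the points being quantified. Constants $C,c>0$ do not depend on $m$ or $n$.

\section{Motivating Applications}

\noi$\bullet$ \textbf{Application I: $\ell_1$ Norm PCA.} The maximizer of $\|\G\y\|_1$ on the sphere is a popular robust substitute for the leading principal component \cite{Kwak08}. Assumption \nb{ii} is the spiked covariance model, scaled to the window in which classical PCA has its phase transition \cite{BBP05,Feldman23}.

\noi$\bullet$ \textbf{Application II: Low-Rank Binary Quadratic Maximization.} By duality, $\max_{\|\y\|=1}\|\G\y\|_1$ equals $\max_{\mathbf s\in\{\pm1\}^m}\|\G^T\mathbf s\|$, and $\mathbf s=\mathrm{sign}(\G\y)$ satisfies $\|\G^T\mathbf s\|\ge\|\G\y\|_1$. Our method therefore also solves this binary problem. For $\lambda=0$ it is the ground state problem of the Hopfield model with $n$ Gaussian patterns.

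\section{Related Work}

\nb{i} Convex relaxation. For (\ref{eq:main}), the multi-stage, proximal DC and Toland dual methods compared in \cite{Yuan23} all take the form
\begin{equation}\label{eq:dca}
\x^{t+1}\in\partial g(\x^t),\qquad g(\x)\triangleq\|\G\x\|_p .
\end{equation}

\nb{ii} Worst-case methods. For $p=1$ the problem is NP-hard, and the exact algorithm of \cite{MKP14} takes time $\mathcal O(m^n)$. Semidefinite programming approximates $\max\|\G\y\|_1$ within a factor $\sqrt{2/\pi}$ \cite{MT11}. On our data every direction already meets that guarantee.

\nb{iii} Spherical spin glasses. Chen and Sen \cite{CS17} and Jagannath and Tobasco \cite{JT17} computed the maximum of a Gaussian field on the sphere with covariance $\xi(\la\x,\y\ra)/n$. When $(\xi'')^{-1/2}$ is concave, the maximum is $\int_0^1\sqrt{\xi''}$, and Subag's algorithm \cite{Subag21} attains it. We use the formula of \cite{CS17} as a black box. Our Lemma \ref{lem:edge} is the analogue of Subag's uniform Hessian estimate, and Sellke \cite{Sellke24} used such an estimate to analyze a local dynamics. Our objective is nonsmooth, is not a Gaussian field, and contains a planted signal.

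\nb{iv} Projection pursuit. For $\lambda=0$ and fixed $m/n$, Montanari and Zhou \cite{MZ24} determined the values of $\sum_j h(\g_j^T\y)$ that message passing can reach. Huang, Sellke and Sun \cite{HSS26} studied the corresponding threshold for Lipschitz algorithms. In \cite{MZ24}, agreement with the global maximum depends on a conjectured formula and a ``no overlap gap'' hypothesis. Our result needs $m/n$ to be large, but it is unconditional and allows a spike.

\section{Coordinate Descent Methods for Global Minimization}\label{sec:alg}

\noi$\blacktriangleright$ \textbf{Choosing the Surrogates.} Put $\phi(z)\triangleq|z|^p/(pc_p)$, $U(s,z)\triangleq\E\phi(z+\sqrt sZ)$ and $U_k\triangleq\partial_z^kU$. On $\mathbb B$ define
\begin{equation}\label{eq:H}
H(\x)\triangleq\frac1{\sqrt{mn}}\sum_{j=1}^m\Big(U(1-\|\x\|^2,\g_j^T\x)-\frac1p\Big).
\end{equation}
This function is even, is smooth in the open ball, and vanishes at $\mathbf 0$. For a unit vector $\y$ it is a rescaling of the objective:
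\begin{equation}\label{eq:FH}
\|\G\y\|_p^p=c_pm\Big(1+\frac{pH(\y)}{\sqrt\alpha}\Big),\qquad F(\|\G\y\|_p\,\y)=F_0\Big(1+\frac{pH(\y)}{\sqrt\alpha}\Big)^{2/p}.
\end{equation}
At the origin its Hessian is $\A_0\triangleq(\G^T\G-m\I)/\sqrt{mn}$. Thus maximizing $H$ on the sphere of radius $r$ moves from classical PCA to Problem (\ref{eq:main}) as $r$ grows from $0$ to $1$.

\noi$\blacktriangleright$ \textbf{Choosing the Coordinates.} Let $\x=r\y$ with $\|\y\|=1$, and let $\PP_\x\triangleq\I-\y\y^T$. We run CD in the variable $\bd\in\R^n$ on
\[
\Phi_\x(\bd)\triangleq-H(R_\x(\bd)),\qquad R_\x(\bd)\triangleq r\,\frac{\y+\PP_\x\bd}{\|\y+\PP_\x\bd\|}.
\]

\noi$\blacktriangleright$ \textbf{Deciding When to Move On.} Define an even power series on $(-1,1)$ by
\begin{equation}\label{eq:w}
w(q)\triangleq\sum_{k\text{ even}}w_kq^k,\qquad w_0=1,\qquad w_{k+2}=\frac{(k+2-p)^2}{(k+1)(k+2)}\,w_k .
\end{equation}
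For $p=1$ this is $w(q)=(1-q^2)^{-1/2}$, and for $p=2$ it is $w\equiv1$. Let $\ell(\x)\triangleq\la\nabla H(\x),\x\ra/\|\x\|^2$ be the radial slope. Given tolerances $\gamma,\eta>0$, we call $\x$ \emph{settled} if
\begin{equation}\label{eq:settled}
\|\PP_\x\nabla H(\x)\|\le\gamma\qquad\text{and}\qquad \ell(\x)\ge2\sqrt{w(\|\x\|^2)}-2\eta .
\end{equation}

\begin{algorithm}[ht]
\caption{\bf Coordinate descent on a sequence of nonconvex surrogates.}\label{alg}
\begin{algorithmic}
\STATE Input: $\G$; radii $0<r_0<\dots<r_K<1$; numbers $\theta,\rho,\gamma,\eta>0$; an integer $T\ge1$.
\STATE (\textbf{S0}) Get a unit vector $\y$ by $\mathcal O(\log n)$ power iterations on $\A_0+\theta\I$ from a random start.
\FOR{$k=0,\dots,K$}
\STATE (\textbf{S1}) Set $\x=r_k\y$.
\WHILE{$\x$ is not settled}
\STATE (\textbf{S2}) If $\|\PP_\x\nabla H(\x)\|>\gamma$, set $\bd^0=\mathbf0$. Otherwise draw $\bd^0$ uniformly with $\|\bd^0\|=\rho$.
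\STATE (\textbf{S3}) For $0\le t<Tn$, draw $i^t$ uniformly and set $\bd^{t+1}=\bd^t-\theta^{-1}\nabla_{i^t}\Phi_\x(\bd^t)\,e_{i^t}$.
\STATE (\textbf{S4}) If $\Phi_\x(\bd^{Tn})<\Phi_\x(\mathbf0)$, replace $\x$ by $R_\x(\bd^{Tn})$.
\ENDWHILE
\STATE (\textbf{S5}) Set $\y=\x/r_k$.
\ENDFOR
\STATE Output: $\hat\x=\|\G\y\|_p\,\y$.
\end{algorithmic}
\end{algorithm}

\noi\textbf{Remarks.} \nb{i} We call one value of $k$ a \emph{stage}, and one execution of (S2)--(S4) a \emph{round}. \nb{ii} Algorithm \ref{alg} uses neither $\bu$ nor $\lambda$.

\section{Theoretical Analysis}

All proofs are in Appendix \ref{sec:proofs}. We start with three lemmas. Let $\xi(q)$ be the covariance of $\phi(Z)$ and $\phi(Z')$ for jointly standard normal $Z,Z'$ with correlation $q$, and put $W(q)\triangleq\int_0^qw$.

\begin{lemma}\label{lem:w}
We have $\xi(0)=0$, $\xi'=W$, $W(1)<\infty$, and $\E\,U_2(1-q,\sqrt qZ)^2=w(q)$ for $0\le q<1$. On $[0,1)$, the function $w$ is nondecreasing and $w^{-1/2}$ is concave.
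\end{lemma}

\begin{lemma}\label{lem:reg}
\textbf{(a)} For all $\x,\x'\in\mathbb B$, $|H(\x)-H(\x')|\le C_0\|\x-\x'\|^{1/3}+o(1)$, where $C_0=C_0(p,\bar\lambda)$.
\textbf{(b)} For each $\bar r<1$ there is $L=L(p,\bar\lambda,\bar r)$ such that w.h.p., for all $\x,\x'\in\bar r\mathbb B$,
\[
\|\nabla^2H(\x)\|\le L,\qquad\|\nabla^2H(\x)-\nabla^2H(\x')\|\le L\|\x-\x'\|^{1/3}+o(1).
\]
\end{lemma}

Write $H_0\triangleq H-\E H$. Let $\Gamma$ be the centered Gaussian field on $\mathbb B$ with covariance $\xi(\la\x,\x'\ra)/n$.

\begin{lemma}\label{lem:univ}
We have $\E H(\x)=\frac\lambda2\la\bu,\x\ra^2+o(1)$ on $\mathbb B$. For $k\in\{1,2\}$ and any deterministic nonempty sets $S_n\subseteq\mathbb B^k$,
\[
\sup_{S_n}\sum_{i=1}^kH_0(\x_i)=\E\sup_{S_n}\sum_{i=1}^k\Gamma(\x_i)+o(1).
\]
\end{lemma}

\subsection{Optimality Analysis}

Define
\[
\psi(q)\triangleq\begin{cases}\frac12\big(\lambda+w(q)/\lambda\big),&w(q)<\lambda^2,\\ \sqrt{w(q)},&w(q)\ge\lambda^2,\end{cases}\qquad
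\Psi(q)\triangleq\int_0^q\psi,\qquad
\omega(\lambda)\triangleq\int_0^1\Big(1-\frac{w}{\lambda^2}\Big)_+,
\]
with $\omega(0)=0$. Note that $\Psi(1)\ge1$.

\begin{theorem}\label{thm:value}
\textbf{(Optimal Value and Optimal Solutions).}
\textbf{(a)} For each $q\in(0,1]$, $\max_{\|\x\|^2=q}H(\x)=\Psi(q)+o(1)$. In particular,
\[
\max_{\|\y\|=1}\|\G\y\|_p^p=c_pm+\big(pc_p\Psi(1)+o(1)\big)\sqrt{mn}.
\]
\textbf{(b)} Fix $\varepsilon\in(0,1]$. Every unit vector $\y$ with $H(\y)\ge\Psi(1)-\varepsilon$ satisfies $|\la\bu,\y\ra^2-\omega(\lambda)|\le3\sqrt\varepsilon+o(1)$.
\end{theorem}

\noi\textbf{Remarks.} \nb{i} For $p=1$ and $\lambda\le1$,
\[
\max_{\|\y\|=1}\|\G\y\|_1=\sqrt{2/\pi}\,m+(\kappa_1+o(1))\sqrt{mn},\qquad\kappa_1=\sqrt{2/\pi}\int_0^1\frac{dq}{(1-q^2)^{1/4}}\approx0.956 .
\]
For $\lambda=0$, the classical Gaussian comparison bound has $1$ in place of $\kappa_1$. \nb{ii} For every $p$, $\omega(\lambda)>0$ exactly when $\lambda>1$. For $p=2$ we recover the known value $1-\lambda^{-2}$ \cite{Feldman23}. For $p=1$ and $\lambda>1$,
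\[
\omega(\lambda)=\sqrt{1-\lambda^{-4}}-\lambda^{-2}\arccos(\lambda^{-2}),\qquad\text{so}\quad\omega(\lambda)\sim\tfrac83(\lambda-1)^{3/2}\ \text{ as }\lambda\downarrow1 .
\]

We call $D(\x)\triangleq\Psi(\|\x\|^2)-H(\x)$ the \emph{deficit} of $\x$. The next two lemmas describe the landscape on a sphere.

\begin{lemma}\label{lem:growth}
\textbf{(Quadratic Growth).} Let $q\in(0,1)$ satisfy $w(q)<\lambda^2$, and put $\kappa\triangleq\sqrt{w(q)}/\lambda$. For all $\x_1,\x_2$ with $\|\x_i\|^2=q$ and $\la\bu,\x_i\ra\ge0$,
\[
D(\x_1)+D(\x_2)\ge\tfrac1{36}(1-\kappa)^3\|\x_1-\x_2\|^2-o(1).
\]
\end{lemma}

\begin{lemma}\label{lem:edge}
\textbf{(Many Curved Directions).} For $q,\eta\in(0,1)$ there is $\delta=\delta(p,q,\eta)>0$ such that w.h.p., at every $\x$ with $\|\x\|^2=q$, at least $\delta n$ eigenvalues of $\nabla^2H(\x)$ are at least $2\sqrt{w(q)}-\eta$.
\end{lemma}

\noi\textbf{Remarks.} The two lemmas serve the two cases in the definition of $\psi$. While $w<\lambda^2$, Lemma \ref{lem:growth} lets a local method track the maximizer. Afterwards we do not track any maximizer. By Lemma \ref{lem:edge}, a local method can stall only where $\ell$ is nearly $2\sqrt w=2\psi$ or larger. From any such point, enlarging the radius gains almost as much as the optimal value gains.

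\subsection{Convergence Analysis}

The next lemma shows that a bounded number of passes of CD makes progress, unless the point is nearly stationary and has few directions of negative curvature.

\begin{lemma}\label{lem:cd}
Let $\theta\ge1$. Let $\Phi\in C^2(\R^n)$ satisfy $\|\nabla^2\Phi(\bd)\|\le\theta$ and $\|\nabla^2\Phi(\bd)-\nabla^2\Phi(\mathbf0)\|\le\theta\|\bd\|^{1/3}+\iota$ for all $\bd$. Apply (S3) to $\Phi$.

\textbf{(a)} If $\bd^0=\mathbf0$, then $\E[\Phi(\mathbf0)-\Phi(\bd^{Tn})]\ge\|\nabla\Phi(\mathbf0)\|^2/(18T\theta)$.

\textbf{(b)} For $\delta,\sigma\in(0,1)$ there are $T,\rho,\gamma_0,\iota_0>0$, depending only on $(\theta,\delta,\sigma)$, with the following property. Suppose that $\iota\le\iota_0$, $\|\nabla\Phi(\mathbf0)\|\le\gamma_0$, and at least $\delta n$ eigenvalues of $\nabla^2\Phi(\mathbf0)$ are at most $-\sigma$. If $\bd^0$ is uniform on the sphere of radius $\rho$, then $\E(\Phi(\mathbf0)-\Phi(\bd^{Tn}))_+\ge\delta\theta\rho^2/2$.
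\end{lemma}

\begin{theorem}\label{thm:main}
\textbf{(Global Optimality of Coordinate Descent).} For every $\varepsilon\in(0,1)$ there are parameters for Algorithm \ref{alg}, depending only on $(p,\bar\lambda,\varepsilon)$, such that w.h.p.\ it stops after $\mathcal O(mn\log n)$ operations and
\[
F(\hat\x)-F^\star\le\varepsilon\,(F_0-F^\star),\qquad\Big|\frac{\la\bu,\hat\x\ra^2}{\|\hat\x\|^2}-\omega(\lambda)\Big|\le3\sqrt\varepsilon .
\]
The implied constant depends only on $(p,\bar\lambda,\varepsilon)$. An evaluation of one of the scalar functions $U,U_1,U_2$ counts as one operation.
\end{theorem}

\noi\textbf{Remarks.} \nb{i} Since $\alpha$ may diverge arbitrarily slowly, there is $\alpha_0=\alpha_0(p,\bar\lambda,\varepsilon)$ such that, for given $\lambda$, a number of rows linear in $n$ is the only requirement: the conclusion holds with probability at least $1-\varepsilon$ once $n$ and $m/n$ exceed a constant. \nb{ii} CD-SNCA never increases $F$, so running it from $\hat\x$ preserves the bound on the objective.

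\begin{proposition}\label{prop:dca}
Start (\ref{eq:dca}) from a uniformly random unit vector. After $t=o(\alpha^{1/4})$ iterations, every multiple of $\x^t$ has relative error at least $1-o(1)$.
\end{proposition}

\noi\textbf{Remarks.} If $m\gg n\log^4n$, convex relaxation therefore gains nothing in the time that Algorithm \ref{alg} needs to solve the problem.

\section{Computing the Coordinate Step}\label{sec:step}

During a round we store $\G\y$ and update $\G\bd$, $\la\y,\bd\ra$ and $\|\bd\|^2$. These give $\nu\triangleq\|\y+\PP_\x\bd\|$ and $\z\triangleq\G R_\x(\bd)$ in $\mathcal O(m)$ operations. With $U_1$ applied entrywise,
\[
\nabla_i\Phi_\x(\bd)=-\frac1{\sqrt{mn}}\Big\la U_1(1-r^2,\z),\ \frac r\nu(\G e_i-y_i\G\y)-\frac{(\PP_\x\bd)_i}{\nu^2}\,\z\Big\ra .
\]
So a step costs $\mathcal O(m)$ and a round costs $\mathcal O(Tmn)$. The test (\ref{eq:settled}) costs $\mathcal O(mn)$, because the $j$-th summand of (\ref{eq:H}) has gradient $U_1\g_j-U_2\x$. For $p=1$,
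\[
U_1=\sqrt{\pi/2}\;\mathrm{erf}(z/\sqrt{2s}),\qquad U_2=s^{-1/2}e^{-z^2/(2s)},\qquad U=zU_1+sU_2 .
\]

{\small
\begin{thebibliography}{99}
\bibitem{BBP05} J. Baik, G. Ben Arous, S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 2005.
\bibitem{BZ87} A. Blake, A. Zisserman. \emph{Visual Reconstruction}. MIT Press, 1987.
\bibitem{CH06} P. Carmona, Y. Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2006.
\bibitem{Cha05} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.
\bibitem{CS17} W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.}, 2017.
\bibitem{CLL25} Z. Chen, Y. Li, Z. Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535.
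\bibitem{CLL21} Z. Chen, Y. Li, J. Lu. On the global convergence of randomized coordinate gradient descent for non-convex optimization. arXiv:2101.01323.
\bibitem{Feldman23} M. J. Feldman. Spiked singular values and vectors under extreme aspect ratios. \emph{J. Multivariate Anal.}, 2023.
\bibitem{FY26} Z. Feng, Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084.
\bibitem{GH26} D. Greenstein, N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045.
\bibitem{HLS16} E. Hazan, K. Y. Levy, S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. \emph{ICML}, 2016.
\bibitem{HSS26} B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
\bibitem{JT17} A. Jagannath, I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.}, 2017.
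\bibitem{JGNKJ17} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{JNJ18} C. Jin, P. Netrapalli, M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. \emph{COLT}, 2018.
\bibitem{Kwak08} N. Kwak. Principal component analysis based on L1-norm maximization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2008.
\bibitem{LP18} H. A. Le Thi, T. Pham Dinh. DC programming and DCA: thirty years of developments. \emph{Math. Program.}, 2018.
\bibitem{MKP14} P. P. Markopoulos, G. N. Karystinos, D. A. Pados. Optimal algorithms for $L_1$-subspace signal processing. \emph{IEEE Trans. Signal Process.}, 2014.
\bibitem{MT11} M. McCoy, J. A. Tropp. Two proposals for robust PCA using semidefinite programming. \emph{Electron. J. Stat.}, 2011.
\bibitem{MZ24} A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.
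\bibitem{PRA17} J.-S. Pang, M. Razaviyayn, A. Alvarado. Computing B-stationary points of nonsmooth DC programs. \emph{Math. Oper. Res.}, 2017.
\bibitem{Sellke24} M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 2024.
\bibitem{Subag21} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 2021.
\bibitem{WP14} L. Wang, D. Paul. Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$. \emph{J. Multivariate Anal.}, 2014.
\bibitem{Yuan23} G. Yuan. Coordinate descent methods for DC minimization: optimality conditions and global convergence. \emph{AAAI}, 2023. arXiv:2109.04228.
\end{thebibliography}}

\appendix
\bigskip\noi{\huge Appendix}\medskip

\noi Appendix \ref{sec:proofs} contains the proofs. Appendix \ref{sec:disc} discusses the scope of the results.

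\section{Mathematical Proofs}\label{sec:proofs}

Besides textbook inequalities, we use two published results.

\medskip\noi\textbf{Fact 1} \cite[Theorem 1]{CS17}. \emph{Let $\zeta(s)=\sum_{k\ge2}b_ks^k$ be a nonzero polynomial with $b_k\ge0$. Let $X_n$ be the centered Gaussian field on the unit sphere of $\R^n$ with covariance $\zeta(\la\cdot,\cdot\ra)/n$, let $\mathbf e$ be a unit vector, and let $h\ge0$. Then}
\[
\lim_{n\to\infty}\E\max_{\|\y\|=1}\big(X_n(\y)+h\la\mathbf e,\y\ra\big)=\inf_\chi\frac12\Big[h^2\chi(0)+\int_0^1\Big(\zeta''\chi+\frac1\chi\Big)\Big].
\]
\emph{The infimum is over \emph{admissible} $\chi$, meaning positive, continuous, concave and nonincreasing.} (In the notation of \cite{CS17}, $\chi(q)=L-\int_0^q\alpha$.)

\medskip\noi\textbf{Fact 2} \cite[Theorem 2.1 and Remark 2.3]{WP14}. \emph{Let $n\to\infty$ and $m/n\to\infty$, and let $\mathbf b_1,\dots,\mathbf b_m$ be independent standard Gaussian vectors in $\R^n$. Let $d_j\ge0$ be deterministic and uniformly bounded. Suppose that $\frac1m\sum d_j$ has a positive limit and $\frac1m\sum d_j^2\to s^2>0$. Then the spectral distribution of $(mn)^{-1/2}\sum_jd_j(\mathbf b_j\mathbf b_j^T-\I)$ converges almost surely to the semicircle law on $[-2s,2s]$.}

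\subsection{Proof for Lemma \ref{lem:w}}

The Hermite coefficients of $\phi$ are $h_k=U_k(1,0)$, and they vanish for odd $k$. We have $\partial_sU=\frac12U_2$ and $U(s,0)=s^{p/2}/p$. Hence $h_2=1$ and $h_{k+2}=(p-k)h_k$. Since $\xi(q)=\sum_{k\ge2}h_k^2q^k/k!$, the coefficients $h_{k+2}^2/k!$ of $\xi''$ satisfy (\ref{eq:w}). So $\xi'=W$ and $W(1)=\E\phi'(Z)^2<\infty$. The $k$-th Hermite coefficient of $z\mapsto U_2(1-q,\sqrt qz)$ is $q^{k/2}h_{k+2}$, and Parseval's identity gives the second moment.

All $w_k$ are nonnegative, so $w'\ge0$ and $w''\ge0$ on $[0,1)$. Put $a=2-p\in[0,1]$. Comparing coefficients gives
\[
(1-q^2)w''=(2a+1)qw'+a^2w .
\]
The coefficient of $q^{k+1}$ in $(1-q^2)w'$ is $w_k\frac{(2a-1)k+a^2}{k+1}\le a^2w_k$. Hence $(1-q^2)w'\le a^2qw$, and
\[
3w'^2\le\frac{3a^2qww'}{1-q^2}\le\frac{3a^2}{2a+1}\,ww''\le ww''.
\]
Therefore $(w^{-1/2})''=\frac14w^{-5/2}(3w'^2-2ww'')\le0$.\qed

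\subsection{Proof for Lemma \ref{lem:reg}}

By homogeneity of $\phi$,
\begin{equation}\label{eq:mean}
\E H(\x)=\frac{\sqrt\alpha}{p}\Big[\Big(1+\frac{\lambda\la\bu,\x\ra^2}{\sqrt\alpha}\Big)^{p/2}-1\Big].
\end{equation}
Its first three derivatives are uniformly bounded on $\mathbb B$, so it suffices to treat $H_0$. Let $\G_J$ consist of the rows indexed by $J$. The tail bound for the norm of a Gaussian matrix and $\binom mn\le(e\alpha)^n$ show that w.h.p.
\begin{equation}\label{eq:norm}
\|\G\|\le3\sqrt m,\qquad\max_{|J|=n}\|\G_J\|^2\le Cn\log\alpha .
\end{equation}

\noi\textbf{A chaining bound.} Let $\mathcal T\subseteq\mathbb B^2$ be compact. For $t=(\x,\bv)$ write $\g t=(\g^T\x,\g^T\bv)$. Suppose that for all $t,t'\in\mathcal T$,
\begin{equation}\label{eq:env}
|Y(t,\g)-Y(t',\g)|\le C(1+\|\g t\|^2+\|\g t'\|^2)\min\{1,\ \|\g t-\g t'\|+\|t-t'\|^{1/2}\}.
\end{equation}
Put $S(t)=(mn)^{-1/2}\sum_j(Y(t,\g_j)-\E Y(t,\g_j))$. We claim that w.h.p., for all $t,t'$,
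\begin{equation}\label{eq:chain}
|S(t)-S(t')|\le C\|t-t'\|^{1/3}+C\alpha^{-1/2}\log^2\alpha .
\end{equation}
By Cauchy--Schwarz, the $k$-th moment of the left side of (\ref{eq:env}) is at most $C^kk!\,\|t-t'\|$ for every $k\ge2$. By Bernstein's inequality, for fixed $t,t'$ and $b\ge1$, with probability at least $1-2e^{-bn}$,
\[
|S(t)-S(t')|\le C\big(\sqrt{b\|t-t'\|}+b/\sqrt\alpha\big).
\]
Take $2^{-k}$-nets $N_k$ of $\mathcal T$ with $\log|N_k|\le Cn(k+1)$. By a union bound, w.h.p.\ for all $k\ge0$ and all $t,t'\in N_k\cup N_{k+1}$ with $\|t-t'\|\le5\cdot2^{-k}$,
\begin{equation}\label{eq:link}
|S(t)-S(t')|\le C\big(2^{-k/2}\sqrt{k+1}+(k+1)/\sqrt\alpha\big).
\end{equation}

We stop at level $k_*=\lceil4\log_2\alpha\rceil$. Suppose that $\|t-t'\|\le\alpha^{-4}$. By (\ref{eq:norm}), at most $n$ indices have $\|\g_jt-\g_jt'\|>1/\alpha$. By (\ref{eq:norm}) and (\ref{eq:env}), these contribute at most $Cn\log\alpha$ to $\sum_j|Y(t,\g_j)-Y(t',\g_j)|$. The other indices contribute at most $Cm/\alpha=Cn$, and so do the expectations. Thus $|S(t)-S(t')|\le C\alpha^{-1/2}\log\alpha$ for such pairs.

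For general $t,t'$, take the largest $k\le k_*$ with $\|t-t'\|\le3\cdot2^{-k}$. Join $t$ to $t'$ through their nearest points in $N_{k_*},\dots,N_k$. Summing (\ref{eq:link}) along this chain proves (\ref{eq:chain}).

\noi\textbf{(a)} Take $Y=U(1-\|\x\|^2,\g^T\x)$. Condition (\ref{eq:env}) follows from $0\le Y\le C(1+(\g^T\x)^2)$, from $|\phi(z)-\phi(z')|\le C(1+|z|+|z'|)|z-z'|$, and from the $\frac12$-H\"older continuity of $\sqrt{1-\|\x\|^2}$.

\noi\textbf{(b)} On $\bar r\mathbb B\times\mathbb B$, take $Y$ to be the second derivative of $U(1-\|\x\|^2,\g^T\x)$ in direction $\bv$. By the heat equation,
\begin{equation}\label{eq:hess}
Y=U_2\big((\g^T\bv)^2-\|\bv\|^2\big)-2U_3\,(\g^T\bv)(\x^T\bv)+U_4\,(\x^T\bv)^2 .
\end{equation}
The distribution $\phi''$ is nonnegative, and it is the sum of a finite measure and a bounded function. So $U_2\ge0$, and each $U_k$ with $k\ge2$ is bounded and Lipschitz on $[1-\bar r^2,1]\times\R$. This gives (\ref{eq:env}). Now apply (\ref{eq:chain}) to the pair $(\x,\bv),(\x,\mathbf0)$ and to the pair $(\x,\bv),(\x',\bv)$.\qed

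\subsection{Proof for Lemma \ref{lem:univ}}

The first claim follows from (\ref{eq:mean}). For the second we use Lindeberg's method, as is standard for spin glasses \cite{CH06,Cha05}.

We have $n\E(\Gamma(\x)-\Gamma(\x'))^2\le2W(1)\|\x-\x'\|$. So Dudley's bound gives $\E\sup_{\|\x-\x'\|\le b}|\Gamma(\x)-\Gamma(\x')|\le Cb^{1/3}$. By this and Lemma \ref{lem:reg}(a), we may replace $S_n$ by a $b$-net with $b$ small and fixed. Thus we may assume $\log|S_n|\le Cn$.

For $t=(\x_i)_{i\le k}$, let $Y_j(t)$ be $\sum_iU(1-\|\x_i\|^2,\g_j^T\x_i)$ minus its mean. Let $Y_j'(t)=\sqrt n\sum_i\Gamma_j(\x_i)$, where the $\Gamma_j$ are independent copies of $\Gamma$. Both families are centered and uniformly subexponential. Their covariances differ by $o(1)$ uniformly. Indeed, for independent $Z,Z'$, the Gaussian variables $\g_j^T\x+\sqrt{1-\|\x\|^2}Z$ and $\g_j^T\x'+\sqrt{1-\|\x'\|^2}Z'$ have variances $1+o(1)$ and covariance $\la\x,\x'\ra+o(1)$.

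Fix $\beta>0$, put $\tau=\beta/\sqrt\alpha\to0$, and set
\[
\Lambda=\frac1{\beta n}\log\sum_{t\in S_n}\exp\Big(\tau\sum_jY_j(t)\Big).
\]
This is within $C/\beta$ of $\sup\sum_iH_0(\x_i)$. Define $\Lambda'$ from the $Y_j'$ in the same way. Then $\E\Lambda'$ is within $C/\beta$ of $\E\sup\sum_i\Gamma(\x_i)$.

Replace the $Y_j$ by the $Y_j'$ one at a time. Inserting one term $Y$ into the exponent adds $(\beta n)^{-1}\log\la e^{\tau Y}\ra$, where $\la\cdot\ra$ is a probability average over $S_n$ that is independent of $Y$. By Jensen's inequality, the third derivative of $s\mapsto\log\la e^{sY}\ra$ is at most $8\la|Y|^3e^{sY}\ra\la e^{-sY}\ra$ in absolute value. This has bounded expectation for small $s$. Hence
\[
\E\log\la e^{\tau Y}\ra=\tfrac12\tau^2\,\E\big(\la Y^2\ra-\la Y\ra^2\big)+\mathcal O(\tau^3).
\]
The main term depends on $Y$ only through its covariance. So $|\E\Lambda-\E\Lambda'|\le\frac m{\beta n}\,o(\tau^2)=o(1)$.

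Finally, $|\log\la e^{\tau Y}\ra|\le\la e^{\tau|Y|}-1\ra$ has second moment $\mathcal O(\tau^2)$. The Efron--Stein inequality gives $\mathrm{Var}\,\Lambda\le Cm\tau^2/(\beta n)^2=C/n$. Let $n\to\infty$ and then $\beta\to\infty$.\qed

\subsection{Proof for Theorem \ref{thm:value}}

\noi\textbf{Slices.} For $0\le t<q$ let $S_t=\{\x:\|\x\|^2=q,\ \la\bu,\x\ra=\sqrt t\}$. We first show that
\begin{equation}\label{eq:slice}
\lim\E\max_{S_t}\Gamma=V(t)\triangleq\inf_\chi\frac12\Big[W(t)\chi(t)+\int_t^q\Big(w\chi+\frac1\chi\Big)\Big],
\end{equation}
where $\chi$ ranges over admissible functions on $[t,q]$.

The slice is a sphere. On it $\Gamma$ has covariance $1/n$ times $\xi(t+(q-t)s)=\sum_{k\ge0}b_ks^k$, where $s$ is the cosine of the angle between two points of that sphere. Here $b_k\ge0$, $b_1=(q-t)W(t)$, $b_2>0$ and $\sum kb_k<\infty$. The term of degree $0$ has mean zero. By rotational invariance, the term of degree $1$ acts as an external field with $h^2=b_1$.

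Let $\tau_d=\sum_{k>d}kb_k$ for $d\ge2$. By the Sudakov--Fernique inequality, deleting the terms of degree above $d$ changes the expected maximum by at most $\sqrt{\tau_d}$. It changes the functional in Fact 1 by at most $\tau_d\chi(0)/2$. By concavity of $\chi$ that functional is at least $b_2\chi(0)/2$, so its relative change is at most $\tau_d/b_2$. Letting $d\to\infty$ extends Fact 1 to our series. Mapping $[0,1]$ onto $[t,q]$ and multiplying $\chi$ by $q-t$ gives (\ref{eq:slice}).

\noi\textbf{Upper bound.} Let $\chi_*=\min\{1/\lambda,w^{-1/2}\}$. It is concave and nonincreasing by Lemma \ref{lem:w}, and $2\psi=w\chi_*+1/\chi_*$. Testing (\ref{eq:slice}) with $\chi_*+b$ and letting $b\downarrow0$ gives $V(t)\le\frac12W(t)\chi_*(t)+\Psi(q)-\Psi(t)$. Also,
\[
\lambda t+W(t)\chi_*(t)\le\int_0^t\Big(\frac1{\chi_*}+w\chi_*\Big)=2\Psi(t).
\]
Thus $\frac\lambda2t+V(t)\le\Psi(q)$ for every $t$.

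\noi\textbf{Lower bound.} If $\lambda\le1$, then $w\chi+1/\chi\ge2\sqrt w$ gives $V(0)\ge\Psi(q)$. If $\lambda>1$, put
\[
\bar q=\sup\{s<q:w(s)<\lambda^2\},\qquad t=\bar q-W(\bar q)/\lambda^2\in[0,\bar q).
\]
On $[t,\bar q]$ we use $1/\chi\ge2\lambda-\lambda^2\chi$, $w\le\lambda^2$ and $\chi\le\chi(t)$. This gives
\[
W(t)\chi(t)+\int_t^{\bar q}\Big(w\chi+\frac1\chi\Big)\ge\chi(t)\big[W(\bar q)-\lambda^2(\bar q-t)\big]+2\lambda(\bar q-t)=2\lambda(\bar q-t).
\]
On $(\bar q,q)$ we have $w\chi+1/\chi\ge2\sqrt w=2\psi$. Since $\frac\lambda2t+\lambda(\bar q-t)=\Psi(\bar q)$, we get $\frac\lambda2t+V(t)\ge\Psi(q)$.

\noi\textbf{(a)} The function $V$ does not depend on $\lambda$. So for every $\mu\ge0$ we have shown that $\max_t(\frac\mu2t+V(t))=\Psi_\mu(q)$, where $\Psi_\mu$ is $\Psi$ with $\mu$ in place of $\lambda$. For any $b>0$, a bounded number of slices and their negatives are $b$-dense in the sphere. Lemmas \ref{lem:reg}(a) and \ref{lem:univ} therefore give
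\begin{equation}\label{eq:mu}
\max_{\|\x\|^2=q}\Big(H(\x)+\frac{\mu-\lambda}2\la\bu,\x\ra^2\Big)=\Psi_\mu(q)+o(1).
\end{equation}
Take $\mu=\lambda$ and use (\ref{eq:FH}).

\noi\textbf{(b)} We have $\partial_\mu\Psi_\mu(1)=\omega(\mu)/2$, and $\omega$ is $2$-Lipschitz because $w\ge1$. So (\ref{eq:mu}) gives
\[
(\mu-\lambda)\big(\la\bu,\y\ra^2-\omega(\lambda)\big)\le(\mu-\lambda)^2+2\varepsilon+o(1).
\]
Take $\mu=\lambda\pm\sqrt\varepsilon$. The minus sign is needed only when $\omega(\lambda)>0$, and then $\lambda>1$ and $\mu\ge0$.\qed

\subsection{Proof for Lemma \ref{lem:growth}}

Fix $\mu_1,\mu_2\ge0$ and $q'$. Let $S$ be the set of pairs with $\|\x_i\|^2=q$, $\la\bu,\x_i\ra=\mu_i$ and $\la\x_1,\x_2\ra=q'$. Each nonempty $S$ is an orbit of the orthogonal maps fixing $\bu$, and it contains a pair from a fixed three-dimensional subspace. So for any $b>0$, a bounded number of these sets are $b$-dense among all pairs. By Lemma \ref{lem:reg}(a), it suffices to treat one $S$. On it, $s\triangleq\|\x_1-\x_2\|$ is constant.

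Let $Q$ be the Gram matrix of a pair in $S$. Let $\h_1,\h_2$ be centered jointly Gaussian vectors with $\E\h_i\h_j^T=W(Q_{ij})\I/n$. Since $\xi$ is convex on $[-1,1]$, any two pairs in $S$ satisfy
\[
\sum_{i,j}\big(\xi(Q_{ij})-\xi(\la\x_i,\x_j'\ra)\big)\le\sum_{i,j}W(Q_{ij})\big(Q_{ij}-\la\x_i,\x_j'\ra\big).
\]
This is the hypothesis of the Sudakov--Fernique inequality for $\sum_i\Gamma(\x_i)$ and $\sum_i\la\h_i,\x_i\ra$. Put $\x_i^\perp=\x_i-\mu_i\bu$ and $a_i=\|\x_i^\perp-\h_i/\lambda\|$. Then
\[
\la\h_i,\x_i^\perp\ra+\frac\lambda2\mu_i^2=\frac{\lambda q}2+\frac{\|\h_i\|^2}{2\lambda}-\frac\lambda2a_i^2 ,
\]
and the first two terms on the right have total mean $\Psi(q)$. By Lemma \ref{lem:univ} and $\lambda>1$,
\begin{equation}\label{eq:pair}
\inf_S\big(D(\x_1)+D(\x_2)\big)\ge\tfrac12\E\inf_S(a_1^2+a_2^2)-o(1).
\end{equation}

We now bound $s$ in terms of $a_1+a_2$. First, $\|\h_1-\h_2\|^2=2(W(q)-W(q'))+o(1)\le w(q)s^2+o(1)$. Hence
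\[
\|\x_1^\perp-\x_2^\perp\|\le\kappa s+a_1+a_2+o(1).
\]
Second, $\|\h_i\|/\lambda=v+o(1)$, where $v^2=W(q)/\lambda^2\le\kappa^2q$. Put $\mu_*=\sqrt{q-v^2}\ge\sqrt{q(1-\kappa)}$. Then
\[
|\mu_i-\mu_*|\le\frac{|\,\|\x_i^\perp\|^2-v^2|}{\mu_*}\le\frac{2a_i}{\sqrt{1-\kappa}}+o(1).
\]
Together these give $(1-\kappa)s\le3(a_1+a_2)/\sqrt{1-\kappa}+o(1)$. So $a_1^2+a_2^2\ge(1-\kappa)^3s^2/18-o(1)$ on $S$. Fatou's lemma and (\ref{eq:pair}) finish the proof.\qed

\subsection{Proof for Lemma \ref{lem:edge}}

Let $f(t)=\min\{1,(t-2\sqrt{w(q)}+\eta/2)_+\}$. Let $4\delta>0$ be its integral against the semicircle law on $[-2\sqrt{w(q)},2\sqrt{w(q)}]$.

Fix $\x$, and fix an $(n-2)$-dimensional subspace orthogonal to $\x$ and $\bu$. By (\ref{eq:hess}), the compression of $\nabla^2H(\x)$ to this subspace is
\[
\M=\frac1{\sqrt{mn}}\sum_jd_j(\mathbf b_j\mathbf b_j^T-\I),\qquad d_j=U_2(1-q,\g_j^T\x)\in[0,C].
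\]
Here $\mathbf b_j$ is the projection of $\g_j$. These vectors are standard Gaussian and independent of $(d_j)$. We have $\E d_j\to U_2(1,0)=1$ and $\E d_j^2\to w(q)$, uniformly in $\x$. Call the weights \emph{typical} if their first two empirical moments are within $\alpha^{-1/4}$ of the expectations. By Hoeffding's inequality, this fails with probability at most $4e^{-cn\sqrt\alpha}$.

Condition on typical weights, and let $\B$ have rows $\mathbf b_j$. By the Hoffman--Wielandt inequality, $\frac1n\mathrm{tr}f(\M)$ is $(C/n)$-Lipschitz in the Frobenius norm on the set $\{\|\B\|\le3\sqrt m\}$. Let $\tilde f(\B)$ be an extension to all matrices with the same Lipschitz constant. By Fact 2, $\tilde f\to4\delta$ in probability along every sequence of typical weights. So for large $n$ its median is at least $2\delta$ for all typical weights. Gaussian concentration gives $\mathbb P(\tilde f<\delta)\le e^{-cn^2}$.

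Both failure probabilities are small enough for a union bound over $e^{Cn}$ points. Take a $b$-net of the sphere with $Lb^{1/3}\le\eta/4$. On the event (\ref{eq:norm}), $\tilde f=\frac1n\mathrm{tr}f(\M)$ at every net point. So w.h.p., at every net point, at least $\delta n$ eigenvalues of $\M$ exceed $2\sqrt{w(q)}-\eta/2$. By interlacing, the same holds for $\nabla^2H$. Lemma \ref{lem:reg}(b) and Weyl's inequality give the claim on the whole sphere.\qed

\subsection{Proof for Lemma \ref{lem:cd}}

We use a coordinate version of the ``improve or localize'' argument of \cite{JNJ18}. Condition on $\d^{\,}\bd^0$. Put $\bv^t=\nabla\Phi(\bd^t)$ and $\mathcal S=\frac1n\sum_{t<Tn}\E\|\bv^t\|^2$. A step lowers $\Phi$ by at least $(v^t_{i^t})^2/(2\theta)$. Moreover, $\bd^t-\bd^0$ is $-\frac1{n\theta}\sum_{s<t}\bv^s$ plus a martingale whose second moment is at most $\mathcal S/\theta^2$. Hence, for $t\le Tn$,
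\begin{equation}\label{eq:iol}
\E\Phi(\bd^{Tn})\le\Phi(\bd^0)-\frac{\mathcal S}{2\theta},\qquad\big(\E\|\bd^t-\bd^0\|^2\big)^{1/2}\le\frac{2\sqrt{T\mathcal S}}\theta .
\end{equation}

\noi\textbf{(a)} Some $t$ has $\E\|\bv^t\|^2\le\mathcal S/T$. So $\|\bv^0\|\le\sqrt{\mathcal S/T}+2\sqrt{T\mathcal S}\le3\sqrt{T\mathcal S}$, and (\ref{eq:iol}) gives the claim.

\noi\textbf{(b)} Set $T=\lceil16\theta^2/(\sigma^2\delta)\rceil$ and $b=\sigma\sqrt\delta/(10T)$. Choose $\rho$, and then $\gamma_0$ and $\iota_0$, so small that
\[
\gamma_0+5\sqrt T\rho\,\iota_0+\theta(5\sqrt T\rho)^{4/3}\le b\rho .
\]
Let $\A=\nabla^2\Phi(\mathbf0)$, and let $\Pi$ project onto its eigenspaces with eigenvalues at most $-\sigma$. The variable $\|\Pi\bd^0\|^2$ is at most $\rho^2$ and has mean at least $\delta\rho^2$. So it is at least $\delta\rho^2/2$ with probability at least $\delta/2$. Fix such a $\bd^0$. We claim that $\mathcal S\ge4\theta^2\rho^2$.

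Suppose not. Then (\ref{eq:iol}) gives $\E\|\bd^t\|^2\le25T\rho^2$. Since $\|\bv^t-\A\bd^t\|\le\gamma_0+\iota_0\|\bd^t\|+\theta\|\bd^t\|^{4/3}$, we get $\|\E\bv^t-\A\E\bd^t\|\le b\rho$. The vectors $\z^t=\Pi\E\bd^t$ therefore satisfy
\[
\Big\|\z^{t+1}-\Big(\I-\frac\A{n\theta}\Big)\z^t\Big\|\le\frac{b\rho}n .
\]
The matrix $\I-\A/(n\theta)$ shortens no vector in the range of $\Pi$. Hence $\|\z^t\|\ge(\sqrt{\delta/2}-Tb)\rho$, and
\[
\|\E\bv^t\|\ge\sigma\|\z^t\|-b\rho\ge\tfrac12\sigma\sqrt\delta\,\rho\qquad\text{for all }t<Tn .
\]
Then $\mathcal S\ge T\sigma^2\delta\rho^2/4\ge4\theta^2\rho^2$, a contradiction.

Finally, $\Phi(\bd^0)\le\Phi(\mathbf0)+\gamma_0\rho+\theta\rho^2/2\le\Phi(\mathbf0)+\theta\rho^2$. By (\ref{eq:iol}), $\E\Phi(\bd^{Tn})\le\Phi(\mathbf0)-\theta\rho^2$ for each such $\bd^0$.\qed

\subsection{Proof for Theorem \ref{thm:main}}

\noi\textbf{Parameters.} We choose the constants in the following order. Each choice can be made uniformly for $\lambda\le\bar\lambda$.
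\begin{enumerate}
\item Let $\eta=\varepsilon/10$. Take $\bar r<1$ with $C_0(1-\bar r)^{1/3}\le\eta$ and $\Psi(1)-\Psi(\bar r^2)\le\eta$.
\item Take $L\ge1$ from Lemma \ref{lem:reg}(b), enlarged so that the derivative $2r\psi(r^2)$ of $\Psi(r^2)$ is $L$-Lipschitz on $[0,\bar r]$. Then $2\psi\le L$ on $[0,\bar r^2]$. Since $\nabla H(\mathbf0)=\mathbf0$, we also have $\|\nabla H(\x)\|\le L\|\x\|$ and $|\ell(\x)|\le L$ on $\bar r\mathbb B$.
\item Let $c_0=(2\eta/\bar\lambda)^{3/2}/36$. Take $\delta_0\in(0,\eta)$ so small that $b\triangleq\sqrt{2\delta_0/c_0}$ satisfies $L(b+b^{1/3})\le c_0/4$.
\item Take radii $r_0<\dots<r_K=\bar r$ with $Lr_0^{1/3}\le\delta_0/4$ and $r_{k+1}-r_k\le\delta_0r_k/(8L)$.
\item The first three derivatives of $R_\x$ are bounded on $\R^n$ by absolute constants. So by Lemma \ref{lem:reg}(b) we can take $\theta=CL\ge L$ such that every $\Phi_\x$ with $0<\|\x\|\le\bar r$ satisfies the hypotheses of Lemma \ref{lem:cd}, with $\iota=o(1)$.
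\item Let $\delta$ be the smallest of the constants $\delta(p,r_k^2,\eta)$ in Lemma \ref{lem:edge}. Take $T,\rho,\gamma_0$ from Lemma \ref{lem:cd}(b) for $(\theta,\delta/2,\eta r_0^2)$. Let $\gamma=\min\{\gamma_0,\delta_0r_0^2/4\}$.
\end{enumerate}
There are finitely many radii. So w.h.p.\ the earlier results hold at all of them, with every $o(1)$ term as small as we need. Fix such a $\G$. These results are uniform over each sphere, so they apply to the iterates even though the iterates depend on $\G$.

\noi\textbf{Running time.} Let $\|\x\|=r$. Expanding $R_\x$ to second order gives
\[
\nabla\Phi_\x(\mathbf0)=-r\PP_\x\nabla H(\x),\qquad\nabla^2\Phi_\x(\mathbf0)=r^2\PP_\x\big(\ell(\x)\I-\nabla^2H(\x)\big)\PP_\x .
\]
If the first condition in (\ref{eq:settled}) fails, then Lemma \ref{lem:cd}(a) applies with $\|\nabla\Phi_\x(\mathbf0)\|\ge r_0\gamma$. If only the second fails, then Lemma \ref{lem:edge} shows that at least $\delta n-1$ eigenvalues of $\nabla^2\Phi_\x(\mathbf0)$ are at most $-\eta r_0^2$. So Lemma \ref{lem:cd}(b) applies.

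Because of (S4), a round never lowers $H$. In both cases its conditional expected gain is at least a constant $c>0$. Since $|H|\le L$ on $\bar r\mathbb B$, the expected total number of rounds is at most $2L(K+1)/c$. By Markov's inequality, there are at most $\log n$ rounds w.h.p. Each costs $\mathcal O(mn)$ by Section \ref{sec:step}, as does each power iteration.

\noi\textbf{Initialization.} Let $\x_k^{\rm in}$ and $\x_k$ be the first and last points of stage $k$. Then $D(\x_k)\le D(\x_k^{\rm in})$.

We have $\mathbf0\preceq\A_0+\theta\I\preceq2\theta\I$. W.h.p.\ the random start has squared inner product at least $n^{-2}$ with a top eigenvector. So $\mathcal O((\theta/\delta_0)\log n)$ power iterations give $\y^T\A_0\y\ge\lambda_{\max}(\A_0)-\delta_0$. On the sphere of radius $r_0$, Taylor's theorem gives $|H(\x)-\frac12\x^T\A_0\x|\le(\delta_0/8+o(1))r_0^2$. By Theorem \ref{thm:value}(a),
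\begin{equation}\label{eq:init}
D(\x_0^{\rm in})\le\tfrac34\delta_0r_0^2+o(1)\le\delta_0r_0^2 .
\end{equation}
Put $h_k=r_{k+1}-r_k$. Taylor's theorem along the ray through $\x_k$ gives
\begin{equation}\label{eq:inflate}
D(\x_{k+1}^{\rm in})\le D(\x_k)+\big(2\psi(r_k^2)-\ell(\x_k)\big)r_kh_k+Lh_k^2 .
\end{equation}

Call stage $k$ \emph{early} if $\psi(r_k^2)>\sqrt{w(r_k^2)}+\eta$, and \emph{late} otherwise. The function $\psi-\sqrt w$ equals $(\lambda-\sqrt w)^2/(2\lambda)$ where $w<\lambda^2$ and vanishes elsewhere. It is nonincreasing, so the early stages come first. In an early stage, Lemma \ref{lem:growth} applies with $(1-\kappa)^3/36\ge c_0$.

\noi\textbf{Early stages.} We claim that in an early stage with radius $r=r_k$,
\begin{equation}\label{eq:contract}
D(\x_k^{\rm in})\le\delta_0r^2\quad\Longrightarrow\quad D(\x_k)\le\tfrac12\delta_0r^2 .
\end{equation}
Write $\x=\x_k$, and let $\x^*$ maximize $H$ on the same sphere. Then $D(\x^*)=o(1)$. As $H$ is even, we may assume that $\la\bu,\x\ra\ge0$ and $\la\bu,\x^*\ra\ge0$. With $s=\|\x-\x^*\|$, Lemma \ref{lem:growth} gives
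\begin{equation}\label{eq:qg}
c_0s^2\le D(\x)+o(1),\qquad\text{and hence}\qquad s\le br .
\end{equation}
The trapezoid rule and Lemma \ref{lem:reg}(b) give
\[
H(\x^*)-H(\x)\le\tfrac12\la\nabla H(\x)+\nabla H(\x^*),\x^*-\x\ra+Ls^{7/3}+o(1).
\]
We have $\nabla H(\x^*)=\ell(\x^*)\x^*$. Since $\x$ is settled, $\|\nabla H(\x)-\ell(\x)\x\|\le\gamma$. Also $\la\x^*,\x^*-\x\ra=-\la\x,\x^*-\x\ra=s^2/2$ and $|\ell(\x^*)-\ell(\x)|\le2Ls/r$. Using (\ref{eq:qg}),
\[
D(\x)\le\frac{Ls^3}{2r}+\frac{\gamma s}2+Ls^{7/3}+o(1)\le\frac{c_0}4s^2+\gamma+o(1)\le\frac14D(\x)+\gamma+o(1).
\]
So $D(\x)\le2\gamma\le\frac12\delta_0r^2$, which proves (\ref{eq:contract}).

The last two terms of (\ref{eq:inflate}) sum to at most $3Lr_kh_k\le\frac12\delta_0r_k^2$. By induction from (\ref{eq:init}), $D(\x_k^{\rm in})\le\delta_0r_k^2$ in every early stage, and in the first late stage if there is one.

\noi\textbf{Late stages.} Here (\ref{eq:settled}) gives $2\psi(r_k^2)-\ell(\x_k)\le4\eta$. So (\ref{eq:inflate}) gives $D(\x_{k+1}^{\rm in})\le D(\x_k)+5\eta h_k$. Summing over the late stages, $D(\x_K)\le\delta_0+5\eta\le6\eta$.

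\noi\textbf{Conclusion.} By the choice of $\bar r$, the final direction $\y=\x_K/\bar r$ satisfies $H(\y)\ge\Psi(1)-8\eta-o(1)\ge\Psi(1)-9\eta$. By Lemma \ref{lem:reg}(a), $H$ is bounded. So by (\ref{eq:FH}) and Theorem \ref{thm:value}(a), every unit vector $\y$ satisfies
\begin{equation}\label{eq:rel}
\frac{F(\|\G\y\|_p\,\y)-F^\star}{F_0-F^\star}=\frac{\Psi(1)-H(\y)}{\Psi(1)}+o(1).
\end{equation}
For the output this is at most $9\eta+o(1)\le\varepsilon$. The bound on $\la\bu,\y\ra^2$ is Theorem \ref{thm:value}(b) with $9\eta$ in place of $\varepsilon$.\qed

\subsection{Proof for Proposition \ref{prop:dca}}

Let $\y^t=\x^t/\|\x^t\|$. Since $\x^{t+1}$ is a subgradient of the norm $g$ at $\y^t$, we have $\la\x^{t+1},\y^t\ra=g(\y^t)$ and $\|\x^{t+1}\|=\la\x^{t+1},\y^{t+1}\ra\le g(\y^{t+1})$. By (\ref{eq:FH}) and the boundedness of $H$, w.h.p.
\[
\la\y^{t+1},\y^t\ra\ge g(\y^t)/g(\y^{t+1})\ge1-C/\sqrt\alpha\qquad\text{for all }t .
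\]
Thus $\|\y^t-\y^0\|\le Ct\alpha^{-1/4}=o(1)$, and $H(\y^t)=H(\y^0)+o(1)$ by Lemma \ref{lem:reg}(a). Given $\y^0$, the variable $H(\y^0)$ has variance $\mathcal O(1/n)$ and mean $\mathcal O(\la\bu,\y^0\ra^2)=o(1)$. Now apply (\ref{eq:rel}).\qed

\section{Discussions}\label{sec:disc}

\subsection{Scope of the Results}

The results are asymptotic and concern Gaussian data. We have not optimized the dependence on $\varepsilon$, the constants in the proof are far from practical, and we report no experiments. Algorithm \ref{alg} also differs from CD-SNCA \cite{Yuan23}: it smooths the objective, uses a spectral start, and perturbs points at which it stalls. We do not know whether CD-SNCA alone attains vanishing relative error. Proposition \ref{prop:dca} bounds the speed of convex relaxation, not its eventual value.

\subsection{Fixed Aspect Ratio}

When $m/n$ is large but fixed, our results give a relative error that tends to zero as this ratio grows. They do not show that the error can be made arbitrarily small at one fixed ratio. In that regime Lemma \ref{lem:univ} is no longer exact, and the heat equation that defines $U$ would presumably have to be replaced by the nonlinear equation studied in \cite{MZ24}.

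\end{document}
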